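# Leaky Deception with Many Types: All Equilibria of the Type-Guessing Game with a General Lie Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signaling games with evidence describe a sender whose lies may be flagged by a detector. Pawlick, Colbert, and Zhu found equilibria of these games for two types and a two-output alarm. We characterize all equilibria for any finite number of types and any evidence distribution that depends only on the message and on whether it is true. We assume that the receiver gains, and the sender loses, a type-dependent amount when the receiver guesses the type. We show that 1) the value of the game is that of a saddle problem in two real variables, 2) two explicit inequalities decide whether the detector helps the receiver, 3) the solution has a closed form when all messages share one alarm, and 4) the two-type rules for inducing honesty and for tuning an alarm can fail with three types, and one threshold decides when they hold. For arbitrary finite decision problems with opposed interests and finite evidence, we also determine when lie detection is useless at every prior.

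## I. Introduction

A deceiver often has more than one lie available. A network defender can advertise any of several decoys, and a spoofer can report any of several false positions. Learning that such a report is false does not reveal the truth. The choice among lies therefore affects both the behavior of the deceiver and the worth of a detector.

### A. Signaling Games with Evidence

In a cheap-talk game [2], an informed sender $S$ transmits a costless message to a receiver $R$, who then acts. Pawlick, Colbert, and Zhu [11] add an alarm that sounds with probability $\alpha$ after a true message and $\beta$ after a false one. Their types, messages, actions, and evidence are all binary.

Theorems 1–3 of [11] list the pooling equilibria and construct a partially-separating equilibrium in a *Middle* regime of priors. Theorem 4 there shows that aggressive alarms induce mostly truthful messages. Two propositions on the utility of $R$ are supported numerically, with proofs left open. (All references to [11] are to its arXiv version.)

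### B. Many Types and Graded Evidence

With two types, rejecting a message determines the receiver's guess, and a mixed equilibrium follows from two pairs of indifference equations. With $n$ types, $S$ has $n(n-1)$ probabilities to choose. If the detector reports a score, then $R$ must also choose a test for each message. We show that the solution is nevertheless governed by two numbers: a level of test quality for $R$, and a total amount of lying for $S$.

### C. Contributions

Items 1–4 concern the guessing payoffs and detectors of Section II.

1. We find the value, the exact boundary of the Middle regime, and all equilibria, for every $n$ and for message-dependent detectors with arbitrary outputs (Theorems 1–3).
2. For a common alarm, we solve the Middle regime in closed form. The sender's strategy there is unique unless $\beta=(n-1)(1-\alpha)$ (Theorem 4).
3. For a common alarm, we find the threshold that governs truth-induction and the best aggressiveness. The case $n=2$ proves both open propositions of [11] (Theorems 5–6).
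4. We prove that a detector common to all messages can be reduced to three outputs without loss at a given prior, but not always to two (Theorem 7).
5. For arbitrary finite decision problems with opposed interests and finite evidence, we characterize when detection can help. For nonnegative utilities we bound the gain sharply (Theorem 8).

### D. Related Work

The closest work is [11], which develops the model of [12]. The regimes, the truth-induction rate, and the description of an alarm by quality and aggressiveness all come from [11]. Zhang and Zhu [17] treat a continuum of types, but with quadratic losses, lying costs in the manner of Kartik [7], and evidence about which subinterval contains the type.

Economists have studied lie detection under other incentives. Balbuzanov [1] assumes partly aligned preferences. Dziuda and Salas [3] and Sadakane and Tam [13] consider a sender who always wants a high action. Ederer and Min [4] give the sender commitment power, and find that weak detection leaves payoffs unchanged. Yang, Yao, and Zhou [15] design detectors with false alarms for a sender of high or low type. To our knowledge, the game of [11] has not been solved for more than two types.

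Several of our tools are classical. We rescale utilities to obtain a zero-sum game, an idea found in Moulin and Vial [10]. Hörner and Onuchic [5] also exploit zero-sum structure in a cheap-talk problem. The sender's strategy acts as a least favorable distribution, as in robust testing [6]. A sender who always lies resembles the Monty Hall host, whose generalizations van Ommen *et al.* [14] analyze by convex duality.

Section II sets up the game, and Section III solves it. Section IV studies the effect of the detector. Section V gives an example, and Section VI discusses the scope of the results. The appendices contain the proofs.

## II. Model

### A. Types, Messages, Evidence, Actions, and Beliefs

Let $\Theta=M=A=\{1,\dots,n\}$ with $n\ge2$. The type $\theta$ has a prior $p$ with full support. $S$ observes $\theta$ and sends $m$ with probability $\sigma^S(m\,|\,\theta)$. The detector emits evidence $e$ in an arbitrary measurable space $E$, with distribution

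$$\lambda(\cdot\,|\,\theta,m)=\begin{cases}P_m,&\theta=m,\\ Q_m,&\theta\ne m.\end{cases}\tag{1}$$

For $n=2$, every evidence distribution has this form. We assume $P_m\ne Q_m$ for all $m$, since otherwise $S$ can hide everything by always sending $m$. Let $f_m$ and $g_m$ be the densities of $P_m$ and $Q_m$ with respect to $\nu_m=P_m+Q_m$.

$R$ observes $(m,e)$, forms a belief $\mu^R(\cdot\,|\,m,e)$, and plays $a$ with probability $\sigma^R(a\,|\,m,e)$, which is measurable in $e$. We say that he *believes* $m$ if he plays $a=m$.

A *common alarm* has $E=\{0,1\}$, $P_m(1)=\alpha$, and $Q_m(1)=\beta$ for all $m$, where $0<\alpha<\beta\le1$. We write $\bar\alpha=1-\alpha$, $\bar\beta=1-\beta$, and $z_+=\max\{z,0\}$.

### B. Utility Functions

Utilities do not depend on the message. For each $\theta$ there are $\Delta^R_\theta,\Delta^S_\theta>0$ such that, for all $a\ne\theta$,

$$u^R(\theta,\theta)-u^R(\theta,a)=\Delta^R_\theta,\qquad u^S(\theta,a)-u^S(\theta,\theta)=\Delta^S_\theta .$$

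For $n=2$ these are exactly Assumptions 1–5 of [11]. They hold everywhere below except in Section IV-D.

Let $w$ be the probability vector proportional to $(p(\theta)\Delta^R_\theta)_\theta$. Label the types so that $w_1\ge\dots\ge w_n>0$, and put $W_k=w_1+\dots+w_k$. Define

$$x_{\theta m}=w_\theta\,\sigma^S(m\,|\,\theta),\qquad c_{\theta m}=\int\sigma^R(\theta\,|\,m,e)\,\lambda(de\,|\,\theta,m).$$

Thus $c_{\theta m}$ is the probability that type $\theta$ is identified when she sends $m$. Up to a positive affine change that does not involve the detector, the *a priori* utility of $R$ is

$$\Pi=\sum_{\theta,m}x_{\theta m}c_{\theta m}.\tag{2}$$

By always guessing type 1, $R$ obtains $\Pi=w_1$.

### C. Equilibrium Concept

**Definition 1.** A *perfect Bayesian Nash equilibrium* (PBNE) is a triple $(\sigma^S,\sigma^R,\mu^R)$ with three properties. Each type of $S$ maximizes her expected utility against $\sigma^R$. For each $m$ and $\nu_m$-almost every $e$, the action of $R$ is optimal under $\mu^R(\cdot\,|\,m,e)$. Beliefs follow Bayes' law, applied to the densities, wherever its denominator is positive.

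## III. Equilibrium Results

We first find what $R$ can guarantee. This gives the value of the game and divides the priors into two regimes. We then find the strategies of $S$ in each regime.

**Lemma 1.** *A pair $(\sigma^S,\sigma^R)$ belongs to a PBNE if and only if it is a saddle point of $\Pi$, with $S$ minimizing and $R$ maximizing.*

*Proof:* See Appendix A.

Saddle-point strategies are interchangeable. Hence it suffices to describe the *equilibrium strategies* of each player separately.

### A. Optimality Condition for $R$

A *test* is a measurable map $\phi:E\to[0,1]$, which gives the probability that a message passes. Define the *Youden curve* of message $m$, after the index of [16], by

$$Y_m(q)=\max\{\mathbb E_{P_m}\phi-\mathbb E_{Q_m}\phi\;:\;\mathbb E_{P_m}\phi=q\},\qquad q\in[0,1].\tag{3}$$

We use two facts from Neyman–Pearson theory [9, Ch. 3]. The pairs $(\mathbb E_{P_m}\phi,\mathbb E_{Q_m}\phi)$ form a compact convex set. The maximum in (3) is attained by a *threshold test* $\mathbf 1\{f_m>r\}+\gamma\mathbf 1\{f_m=r\}$.

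It follows that $Y_m$ is concave and continuous, with $0\le Y_m(q)\le q$. Scaling a test down shows that $q-Y_m(q)$ is nondecreasing. The maximum of $Y_m$ is the total variation distance between $P_m$ and $Q_m$. Let $J^*>0$ be the smallest of these $n$ distances.

We say that $\sigma^R$ *guarantees* $v\in[0,1]^n$ if $c_{\theta m}\ge v_\theta$ for all $\theta$ and $m$.

**Lemma 2.** *The vectors that $R$ can guarantee form the set*

$$\mathcal V=\Big\{v\in[0,1]^n:\ \sum_\theta v_\theta\le1+Y_m(v_m)\ \text{ for all }m\Big\}.\tag{4}$$

*The following rule guarantees $v\in\mathcal V$. After message $m$, apply a test that attains $Y_m(v_m)$. Believe $m$ if it passes. Otherwise guess $\theta\ne m$ with probability proportional to $v_\theta$ (arbitrarily, if these all vanish).*

*Proof:* See Appendix A.

### B. Prior Probability Regimes

For $j\in[0,J^*]$, the set $\{q:Y_m(q)\ge j\}$ is an interval $[q_m^-(j),q_m^+(j)]$. For $L\ge0$, define

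$$H(j,L)=(1+j)L+\sum_m\big[(w_m-L)_+\,q_m^+(j)-(L-w_m)_+\,q_m^-(j)\big].\tag{5}$$

The extreme likelihood ratios of the detector are described by

$$\rho_m=\max\{\rho:\rho P_m\le Q_m\},\qquad \eta_m=\max\{\eta:\eta Q_m\le P_m\}.$$

Both lie in $[0,1)$. Define the convex function

$$D(L)=\sum_m\Big[\frac{\eta_m}{1-\eta_m}(w_m-L)_++\frac{1}{1-\rho_m}(L-w_m)_+\Big]-L.\tag{6}$$

**Theorem 1.** *(Value and Regimes) PBNE exist, and in each of them $\Pi$ equals*

$$V=\max_{v\in\mathcal V}\,w\cdot v=\max_{0\le j\le J^*}\ \inf_{L\ge0}H(j,L).\tag{7}$$

*The equilibrium strategies of $R$ are exactly those that guarantee a maximizer $v$. Moreover, $V>w_1$ if and only if $D(w_1)<0$ and $D(w_2)<0$. Otherwise $V=w_1$.*

*Proof:* See Appendix B.

We call the case $V>w_1$ the *Middle regime*, and the case $V=w_1$ the *Outer regime*.

*Remark 1.* For $n=2$, the Middle regime is $w_2/w_1>\max\{\eta_1,\rho_2\}$. A common alarm has $\eta_1=\alpha/\beta$ and $\rho_2=\bar\beta/\bar\alpha$, which gives the boundaries in [11]. The Outer regime is then the union of the Dominant and Heavy regimes of that paper.

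*Remark 2.* Suppose that all $\rho_m$ and $\eta_m$ vanish, as for a perfect detector or for Gaussian scores that differ by a shift. Then $D(0)=0$ and $D(w_1)=(n-1)w_1-1$. By convexity, the Middle regime is $w_1<1/(n-1)$. With two types this includes every prior. With three types and $w_1\ge1/2$, even a perfect detector is useless.

### C. Pooling PBNE and the Outer Regime

**Theorem 2.** *(PBNE in the Outer Regime) Let $V=w_1$. Then $\sigma^S$ is an equilibrium strategy if and only if*

$$\begin{aligned}&x_{\theta1}\le\eta_1x_{11}&&\text{for all }\theta\ne1,\\ &x_{mm}\le\rho_mx_{1m},\quad x_{\theta m}\le x_{1m}&&\text{for all }m\ne1,\ \theta\ne m.\end{aligned}\tag{8}$$

*In particular, pooling on message 1 is an equilibrium strategy if and only if $w_2\le\eta_1w_1$. Pooling on $m\ne1$ is one if and only if $w_m\le\rho_mw_1$.*

*Proof:* See Appendix C.

*Remark 3.* With two types, $S$ can pool on a single message throughout the Outer regime. In the three-type example of Remark 2 she cannot. She defeats the detector only by spreading her lies over several messages.

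### D. PBNE in the Middle Regime

**Theorem 3.** *(PBNE in the Middle Regime) Let $V>w_1$. Fix any maximizer $v$ in (7), and put $j=\sum_\theta v_\theta-1$. Then $j>0$. A strategy $\sigma^S$ is an equilibrium strategy if and only if there are $\ell_1,\dots,\ell_n\ge0$, with sum $L$, such that for every $m$:*

1. *$\sigma^S(m\,|\,\theta)=\ell_m/w_\theta$ for all $\theta\ne m$;*
2. *$v_m$ maximizes $(w_m-L)q+\ell_mY_m(q)$ over $q\in[0,1]$;*
3. *$Y_m(v_m)=j$ if $\ell_m>0$.*

*In that case $(j,L)$ is a saddle point of $H$. Also $v_m=q_m^+(j)$ if $w_m>L$, and $v_m=q_m^-(j)$ if $w_m<L$.*

*Proof:* See Appendix C.

*Remark 4.* Condition 1 makes $R$ indifferent among all remaining types once he rejects a message. The level $L$ divides the messages into two groups. Claims to be a type with $w_m>L$ face the most lenient test of quality at least $j$, and claims to be a type with $w_m<L$ face the strictest. If $0<v_m<1$ and $Y_m$ is differentiable at $v_m$, Condition 2 reads $\ell_mY_m'(v_m)=L-w_m$.

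### E. Closed Form for a Common Alarm

Define the *quality* and *aggressiveness* of a common alarm by

$$J=\beta-\alpha,\qquad G=\beta-(n-1)\bar\alpha .$$

The alarm is *conservative* if $G<0$ and *aggressive* if $G>0$. For $n=2$ these definitions agree with [11]. Let

$$d_m(L)=\frac{\alpha\,(w_m-L)_++\bar\alpha\,(L-w_m)_+}{J}.$$

**Theorem 4.** *(PBNE for a Common Alarm) For a common alarm, the value in both regimes is*

$$V=\begin{cases}\max\Big\{w_1,\ \dfrac{\bar\alpha}{1-G}\Big\},&G\le0,\\[3mm] \displaystyle\max_{1\le k\le n}\frac{(k-1)\bar\alpha+GW_k}{G+k-1},&G>0.\end{cases}\tag{9}$$

*In the Middle regime the following hold.*

*(a) If $G\ne0$, then $S$ has exactly one equilibrium strategy. It is $\sigma^S(m\,|\,\theta)=d_m(L)/w_\theta$ for $m\ne\theta$, where*

$$L=\frac{\bar\alpha}{1-G}\ \text{ if }G<0,\qquad L=\max_{1\le k\le n}\frac{W_k-\bar\alpha}{G+k-1}\ \text{ if }G>0.\tag{10}$$

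*(b) If $G=0$, her equilibrium strategies are exactly $\sigma^S(m\,|\,\theta)=\ell_m/w_\theta$ for $m\ne\theta$, where $\ell_m\ge d_m(\ell_1+\dots+\ell_n)$ for all $m$.*

*(c) If $G\le0$, put $k=0$ and $s=1/(1-G)$. If $G>0$, put $k=\#\{m:w_m>L\}$ and $s=(k-1)/(G+k-1)$. It is an equilibrium strategy for $R$ to believe $m$ with the probability in Table I, and otherwise to guess $\theta\ne m$ with probability proportional to $v_\theta=s\bar\alpha+(1-s)\mathbf 1\{\theta\le k\}$.*

*Proof:* See Appendix D.

**Table I.** Probability that $R$ believes $m$

| | $e=0$ | $e=1$ |
|---|---|---|
| $m\le k$ | $1$ | $1-s$ |
| $m>k$ | $s$ | $0$ |

*Remark 5.* For $n=2$ and $m\ne\theta$, part (a) gives

$$\sigma^S(m\,|\,\theta)=\frac{\bar\alpha^2-\bar\alpha\bar\beta\,w_m/w_\theta}{\bar\alpha^2-\bar\beta^2}\ \ (G<0),\qquad \sigma^S(m\,|\,\theta)=\frac{\alpha\beta\,w_m/w_\theta-\alpha^2}{\beta^2-\alpha^2}\ \ (G>0).$$

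This recovers Theorems 2–3 of [11] and adds uniqueness of the sender's strategy. The sender formulas printed there have $(\beta,\alpha)$ and $(\bar\alpha,\bar\beta)$ interchanged. The formulas above reproduce the values $0.09$ and $0.47$ in that paper's case study.

## IV. Comparative Statics

Let $\delta=\sum_\theta(w_\theta-1/n)_+$ be the total variation distance from $w$ to the uniform distribution. The effects of an aggressive alarm depend on whether $J$ exceeds $n\delta$.

### A. Truth-Induction

The *truth-induction rate* is $\tau=\sum_\theta p(\theta)\sigma^S(\theta\,|\,\theta)$. A uniformly random message has $\tau=1/n$, so this is the natural benchmark.

**Theorem 5.** *(Truth-Induction Rates) Suppose that all $\Delta^R_\theta$ are equal. Consider the equilibrium for a common alarm in the Middle regime.*

*(a) If $G<0$, then $\tau=\bar\beta/(\bar\beta+(n-1)\bar\alpha)<1/n$.*

*(b) If $G>0$, then $\tau-1/n$ has the same sign as $J-n\delta$.*

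*(c) For $n=2$, the sign in (b) is always positive. For each $n\ge3$, there is an aggressive alarm for which $\tau$ comes arbitrarily close to $0$ as the prior varies within the Middle regime.*

*Proof:* See Appendix E.

### B. Equilibrium Utility

**Theorem 6.** *(Utility of the Receiver) Fix $w$, and parameterize the common alarms by $(J,G)$.*

*(a) For fixed $G$, the value $V$ is nondecreasing in $J$.*

*(b) For fixed $J$, the value is nondecreasing in $G$ on $G\le0$. On $G\ge0$, it is nonincreasing if $J\ge n\delta$ and nondecreasing if $J\le n\delta$.*

*(c) For $n=2$,*

$$V=\max\Big\{w_1,\ \frac12\Big(1+\frac J{1+|G|}\Big)\Big\}.$$

*Proof:* See Appendix E.

*Remark 6.* Part (c) proves Propositions 1 and 2 of [11]: the utility of $R$ is nondecreasing in $J$ and nonincreasing in $|G|$. The first statement extends to every $n$. Section V shows that the second fails for $n=3$.

### C. Detector Resolution

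Suppose that $P_m=P$ and $Q_m=Q$ for all $m$. A *quantizer* is a possibly randomized map from $E$ to a finite set, the same for all messages. $R$ sees its output in place of $e$.

**Theorem 7.** *(Quantizing a Common Detector)*

*(a) For every $n$ and $w$, some quantizer with three outputs preserves $V$.*

*(b) For $n=2$, the threshold test with equal error rates is a best two-output quantizer for all $w$ simultaneously.*

*(c) There is a game with $n=2$ and $V>w_1$ in which every two-output quantizer has value $w_1$.*

*Proof:* See Appendix F.

### D. General Decision Problems

Now let $A$ and $E$ be arbitrary finite sets, and let $u^R(\theta,a)$ be arbitrary. Keep $M=\Theta$ and the detector (1). Assume *opposed interests*: $u^S(\theta,a)=b_\theta-\kappa_\theta u^R(\theta,a)$ with $\kappa_\theta>0$.

The game is finite, so it has a PBNE [8]. As in Lemma 1, every PBNE is a saddle point of the *a priori* utility of $R$. Call its value $U(p)$. Let $U_0(p)=\max_a\sum_\theta p(\theta)u^R(\theta,a)$ be his utility without information.

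**Theorem 8.** *(Worth of Lie Detection under Opposed Interests)*

*(a) We have $U(p)>U_0(p)$ for some full-support prior if and only if, at some full-support belief, $R$ has $n$ optimal actions whose vectors $u^R(\cdot,a)$ are affinely independent.*

*(b) If $u^R\ge0$, then $U(p)\le\big(1+\min\{J^*,\frac1{n-1}\}\big)U_0(p)$. The factor is attained for every $n$ and every $J^*\in(0,1]$.*

*Proof:* See Appendix G.

*Remark 7.* The condition in (a) does not involve the detector. In particular, if $R$ has fewer actions than $S$ has types, then even perfect detection is useless against an opposed sender.

## V. Case Study

A defender keeps a database on one of three subnets and places honeypots on the other two. The type is the location of the database. The message is the subnet that she makes look active. The attacker's alarm tests whether this activity is synthetic, and he then attacks one subnet.

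Let $w=p=(0.4,0.4,0.2)$, so that $n\delta=0.4$. Then $V$ is the probability of a successful attack, and an uninformed attacker succeeds with probability $0.4$. Table II applies Theorem 4 to four alarms.

**Table II.** Equilibrium outcomes

| $(\alpha,\beta)$ | $J$ | $G$ | $V$ | $\tau$ |
|---|---|---|---|---|
| $(0.3,\ 0.9)$ | $0.6$ | $-0.5$ | $7/15\approx0.467$ | $1/15$ |
| $(0.35,\ 0.65)$ | $0.3$ | $-0.65$ | $0.4$ | – |
| $(17/30,\ 26/30)$ | $0.3$ | $0$ | $13/30\approx0.433$ | – |
| $(0.6,\ 0.9)$ | $0.3$ | $0.1$ | $24/55\approx0.436$ | $3/11$ |

The rate $\tau$ is listed where Theorem 4(a) applies.

The first alarm is the one used in the case study of [11]. With two equally weighted types, it is aggressive and gives $\tau=3/4$. With three subnets it is conservative, and only one message in fifteen is true.

The other three alarms have equal quality. The one with equal error rates is useless, and the aggressive one is the best of the three. Against it, the defender plays

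$$\big[\sigma^S(m\,|\,\theta)\big]_{\theta,m}=\frac1{11}\begin{bmatrix}3&2&6\\2&3&6\\4&4&3\end{bmatrix}.$$

The attacker follows Table I with $k=2$ and $s=10/11$, which guarantees $v=(5,5,4)/11$. The defender most often advertises the least likely subnet. Although the alarm is aggressive, she is truthful less often than a random message would be.

## VI. Discussion

We have characterized all equilibria of the type-guessing game for any finite number of types and any detector of the form (1). Whether the detector helps depends on it only through its extreme likelihood ratios. How much it helps is determined by its Youden curves.

The number of available lies matters for design. The line between conservative and aggressive alarms moves from $\beta=\bar\alpha$ to $\beta=(n-1)\bar\alpha$. A defender with $n$ possible locations also limits the relative gain from any such detector to $1/(n-1)$.

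Two restrictions remain. For $n\ge3$, the evidence produced by a lie may not depend on which type told it. The interests of the players must also be opposed type by type. We do not characterize the equilibria when either restriction is removed.

## Appendix A. Optimal Strategies of $R$

*Proof of Lemma 1.* The expected utility of type $\theta$ is a constant minus $\Delta^S_\theta\sum_m\sigma^S(m\,|\,\theta)c_{\theta m}$. Since $w_\theta>0$, all types act optimally if and only if $\sigma^S$ minimizes $\Pi$. Next,

$$\Pi=\sum_m\int\Big[x_{mm}f_m\,\sigma^R(m\,|\,m,e)+\sum_{a\ne m}x_{am}g_m\,\sigma^R(a\,|\,m,e)\Big]d\nu_m.\tag{11}$$

Where Bayes' law applies, the coefficient of $\sigma^R(a\,|\,m,e)$ is a positive multiple of $\mu^R(a\,|\,m,e)\Delta^R_a$, and the multiple does not depend on $a$. Elsewhere all coefficients vanish. So $\sigma^R$ maximizes $\Pi$ if and only if it is optimal almost everywhere that Bayes' law applies. At the remaining observations, the belief proportional to $1/\Delta^R_\theta$ makes every action optimal. ∎

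*Proof of Lemma 2.* Let $C_m=\{z\in[0,1]^n:\sum_\theta z_\theta\le1+Y_m(z_m)\}$, so that $\mathcal V=\bigcap_mC_m$. We show, for $z\in[0,1]^n$, that $R$ can respond to $m$ with $c_{\theta m}\ge z_\theta$ for all $\theta$ if and only if $z\in C_m$.

Given such a response, let $\phi=\sigma^R(m\,|\,m,\cdot)$. All types $\theta\ne m$ generate the same distribution $Q_m$, and $q-Y_m(q)$ is nondecreasing. Hence

$$\sum_{\theta\ne m}z_\theta\le1-\mathbb E_{Q_m}\phi\le1-c_{mm}+Y_m(c_{mm})\le1-z_m+Y_m(z_m).$$

Conversely, let $z\in C_m$ and use the stated rule. Then $c_{mm}=z_m$. A lie fails the test with probability $1-z_m+Y_m(z_m)\ge\sum_{\theta\ne m}z_\theta$. Dividing this probability proportionally gives $c_{\theta m}\ge z_\theta$. ∎

## Appendix B. Derivation of the Value and the Regimes

We prove Theorem 1 in three steps.

First, we find the value. Every $\sigma^R$ has $(c_{\theta m})_\theta\in C_m$ for each $m$. Every element of $\prod_mC_m$ is dominated coordinatewise by one that comes from a strategy. The sets $C_m$ are compact and convex, and (2) is bilinear with $x\ge0$. The minimax theorem therefore gives a saddle point, with value $\max_{\sigma^R}\sum_\theta w_\theta\min_mc_{\theta m}$. Lemmas 1–2 now give existence, the first formula in (7), and the description of the strategies of $R$. This argument does not use $P_m\ne Q_m$.

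A vector $v$ lies in $\mathcal V$ if and only if, for some $j\in[0,J^*]$, we have $v_m\in[q_m^-(j),q_m^+(j)]$ for all $m$ and $\sum_m v_m\le1+j$. For fixed $j$, maximizing $w\cdot v$ is a linear program over a box with one more constraint. Dualizing that constraint gives $\inf_{L\ge0}H(j,L)$, which is $-\infty$ if the program is infeasible. This proves (7).

Second, we show that

$$q_m^-(j)\ge\frac j{1-\rho_m},\qquad 1-q_m^+(j)\ge\frac{j\,\eta_m}{1-\eta_m},\tag{12}$$

and that both are equalities up to $o(j)$ as $j\to0$. Drop the index $m$. Take a test with $\mathbb E_P\phi=q$ and $\mathbb E_Q\phi\le q-j$. From $\rho P\le Q$ we get $\rho q\le q-j$. From $\eta Q\le P$, applied to $1-\phi$, we get $\eta(1-q+j)\le1-q$. These give (12).

For $\rho'\in(\rho,1)$, there is a set $B$ with $Q(B)<\rho'P(B)$. For small $j$, the test $j\mathbf 1_B/(P(B)-Q(B))$ shows that $q^-(j)\le j/(1-\rho')$. For $\eta'\in(\eta,1)$, there is a set $B$ with $P(B)<\eta'Q(B)$. For small $j$, the test $1-j\mathbf 1_B/(Q(B)-P(B))$ shows that $1-q^+(j)\le j\eta'/(1-\eta')$. Letting $\rho'\downarrow\rho$ and $\eta'\downarrow\eta$ proves the asymptotic equalities.

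Third, we locate the regimes. Substituting (12) into (5) gives

$$H(j,L)\le H(0,L)-jD(L),$$

with equality up to $o(j)$, uniformly for $L\in[0,w_1]$. Here $H(0,L)=L+\sum_m(w_m-L)_+$. This equals $w_1$ on $[w_2,w_1]$, and is at least $w_1+w_2-L$ on $[0,w_2]$.

If $D(L)\ge0$ for $L=w_1$ or $L=w_2$, then $H(j,L)\le w_1$ for every $j$. Hence $V=w_1$.

Suppose instead that both values are negative. By convexity and continuity, there is an $\varepsilon\in(0,w_2)$ with $D\le-\varepsilon$ on $[w_2-\varepsilon,w_1]$. On that interval, $H(j,L)\ge w_1+\varepsilon j-o(j)$. On $[0,w_2-\varepsilon]$, we have $H(j,L)\ge w_1+\varepsilon-O(j)$. On $[w_1,\infty)$, the slope of $H(j,\cdot)$ is $1+j-\sum_mq_m^-(j)$, which is positive for small $j$. So $\inf_LH(j,L)>w_1$ for small $j>0$. ∎

## Appendix C. Optimal Strategies of $S$

*Proof of Theorem 2.* Always guessing type 1 yields $w_1=V$ against every $\sigma^S$. So $\sigma^S$ is an equilibrium strategy if and only if this guess is a best response. This holds if and only if action 1 has a largest coefficient in (11) almost everywhere.

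For $m=1$, the condition is $x_{\theta1}Q_1\le x_{11}P_1$ for all $\theta\ne1$. For $m\ne1$, it is $x_{mm}P_m\le x_{1m}Q_m$ together with $x_{\theta m}\le x_{1m}$ for $\theta\ne m$. By the definitions of $\eta_1$ and $\rho_m$, these are (8). For pooling on $m$, substitute $x_{\theta m}=w_\theta$. ∎

*Proof of Theorem 3.* For any $\sigma^S$, put $t_m=x_{mm}$ and $\ell_m=\max_{\theta\ne m}x_{\theta m}$. By (11), a best response gives $R$ the amount $\Phi(\sigma^S)=\sum_mF_m(t_m,\ell_m)$, where

$$F_m(t,\ell)=\int\max\{tf_m,\ell g_m\}\,d\nu_m=\max_{q\in[0,1]}\big[tq+\ell\,(1-q+Y_m(q))\big].$$

Thus $\sigma^S$ is an equilibrium strategy if and only if $\Phi(\sigma^S)=w\cdot v$. Using $w_\theta=\sum_mx_{\theta m}$ and $\sum_{\theta\ne m}v_\theta=1+j-v_m$, we obtain

$$\begin{aligned}\Phi(\sigma^S)-w\cdot v={}&\sum_m\big[F_m(t_m,\ell_m)-t_mv_m-\ell_m(1-v_m+Y_m(v_m))\big]\\&+\sum_m\ell_m\,[Y_m(v_m)-j]+\sum_m\sum_{\theta\ne m}(\ell_m-x_{\theta m})\,v_\theta .\end{aligned}\tag{13}$$

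Every summand is nonnegative.

Since $w_1<w\cdot v\le w_1(1+j)$, we have $j>0$. Therefore $v_\theta\ge Y_\theta(v_\theta)\ge j>0$ for all $\theta$. The last sum in (13) thus vanishes if and only if Condition 1 holds. Under Condition 1,

$$t_m-\ell_m=w_m-L.\tag{14}$$

The first sum then vanishes if and only if Condition 2 holds, and the second if and only if Condition 3 holds. This proves the characterization.

Now assume the three conditions. For every $L'\ge0$,

$$H(j,L')\ge(1+j)L'+\sum_m(w_m-L')v_m=V.$$

For every $j'\in[0,J^*]$, Eq. (14) gives

$$H(j',L)=\sum_m\ \max_{q:\,Y_m(q)\ge j'}\big[(w_m-L)q+\ell_m(1+j')\big]\le\sum_mF_m(t_m,\ell_m)=V.$$

So $(j,L)$ is a saddle point. Finally, Condition 3 gives $\ell_mY_m(q)\ge\ell_mY_m(v_m)$ on $[q_m^-(j),q_m^+(j)]$. By Condition 2, $v_m$ therefore maximizes $(w_m-L)q$ on this interval. It is the stated endpoint whenever $w_m\ne L$. ∎

## Appendix D. Derivation of the Closed Form

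We prove Theorem 4. A common alarm has $\rho_m=\bar\beta/\bar\alpha$ and $\eta_m=\alpha/\beta$, so $D(L)=\sum_md_m(L)-L$. Since $n\bar\alpha=1+J-G$,

$$J\,D(L)=H(0,L)-\bar\alpha-GL.\tag{15}$$

Now $D(0)=\alpha/J>0$. For $L\ge w_1$ we have $JD(L)=(1-G)L-\bar\alpha$, where $1-G>0$. In the Middle regime, the convex function $D$ therefore has exactly two zeros,

$$0<L^-<w_2\qquad\text{and}\qquad L^+=\frac{\bar\alpha}{1-G}>w_1,$$

and it is negative exactly between them.

First, we find the strategies of $S$ in the Middle regime. By Theorem 3, it suffices to minimize $\Phi$ over the strategies that satisfy Condition 1. We have

$$F_m(t,\ell)=\max\{\bar\alpha t,\bar\beta\ell\}+\max\{\alpha t,\beta\ell\}=\max\{t,\ \ell,\ \bar\alpha t+\beta\ell\},$$

because $\alpha t+\bar\beta\ell\le\max\{t,\ell\}$. Equation (14) gives

$$\sum_m(\bar\alpha t_m+\beta\ell_m)=\bar\alpha+GL,\qquad \max\{t_m,\ell_m\}-\bar\alpha t_m-\beta\ell_m=J\,(d_m(L)-\ell_m).$$

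Consequently,

$$\Phi=\bar\alpha+GL+J\sum_m(d_m(L)-\ell_m)_+\ \ge\ \Psi(L)\triangleq\bar\alpha+GL+J\,D(L)_+ .$$

By (15), $\Psi(L)=H(0,L)$ outside $(L^-,L^+)$. So $\Psi$ is strictly decreasing on $[0,L^-]$, has slope $G$ on $[L^-,L^+]$, and is strictly increasing on $[L^+,\infty)$.

For $L\in[L^-,L^+]$, we have $\Phi=\Psi(L)$ if and only if $\ell_m\ge d_m(L)$ for all $m$. Such vectors $\ell$ with sum $L$ exist, because $D(L)\le0$. Each defines a strategy, because

$$t_m\ge d_m(L)+w_m-L=\frac{\beta(w_m-L)_++\bar\beta(L-w_m)_+}{J}\ge0 .$$

Hence $V=\min\Psi$. The minimizer is $L^+$ if $G<0$ and $L^-$ if $G>0$. At these points $D(L)=0$, which forces $\ell_m=d_m(L)$. If $G=0$, every $L\in[L^-,L^+]$ is a minimizer, and the inequalities $\ell_m\ge d_m(L)$ already imply that $L$ lies in this interval. This proves (b). It also proves (a), except for the formula for $L^-$.

Second, we construct strategies for $R$. If $G\le0$, take $k=0$ and $s=1/(1-G)$. If $G>0$, take any $k\in\{1,\dots,n\}$ and $s=(k-1)/(G+k-1)$, so that $sG=(1-s)(k-1)$. In both cases the vector $v$ in (c) satisfies

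$$\sum_\theta v_\theta=s(1+J-G)+k(1-s)=1+sJ .$$

Under Table I, a true message $m$ passes with probability $v_m$, and a false one passes with probability $v_m-sJ$. A lie is therefore rejected with probability $\sum_{\theta\ne m}v_\theta$. So the rule guarantees $v$, and

$$V\ge w\cdot v=s\bar\alpha+(1-s)W_k\qquad(W_0=0).$$

Thus $V$ is at least the right side of (9). That side is at least $w_1$, so equality holds in the Outer regime.

Third, we check equality in the Middle regime. If $G\le0$, then $V=\Psi(L^+)=L^+=s\bar\alpha$. If $G>0$, let $k=\#\{m:w_m>L^-\}$. By (15),

$$V=\bar\alpha+GL^-=W_k-(k-1)L^- .$$

Averaging these two expressions with weights $s$ and $1-s$ gives $V=s\bar\alpha+(1-s)W_k$. This proves (9) and (c). Substituting (9) into $L^-=(V-\bar\alpha)/G$ gives (10). ∎

## Appendix E. Truth-Induction and Utility Proofs

*Proof of Theorem 5.* Here $w=p$. Summing (14) gives $\tau=1-(n-1)L$. For $G<0$, substitute $L=L^+$ and $1-G=\bar\beta+(n-1)\bar\alpha$. Part (a) follows because $\bar\beta<\bar\alpha$.

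For $G>0$, the difference $\tau-1/n$ has the sign of $1/n-L^-$. Since $1/n\le w_1<L^+$, this is the sign of $-D(1/n)$. Direct substitution gives $JD(1/n)=\delta-J/n$, which proves (b).

If $n=2$, then $1/2\in[w_2,w_1]$, so $D(1/2)<0$. For $n\ge3$, take $\beta=1$ and $0<\bar\alpha<1/(n-1)$, so that $G>0$. Give type $n$ a small probability $\varepsilon$, and divide the rest equally. For $\varepsilon\le L\le w_1$,

$$JD(L)=\alpha\,(1-(n-1)L)-\varepsilon .$$

At $L=w_1=w_2$ this equals $-\bar\alpha\varepsilon<0$, so the prior is in the Middle regime. For small $\varepsilon$ the expression has its zero within this range, and there $\tau=\varepsilon/\alpha$. This proves (c). ∎

*Proof of Theorem 6.* Substitute $\bar\alpha=(1+J-G)/n$ into (9). This gives

$$V=\begin{cases}\max\Big\{w_1,\ \dfrac1n\Big(1+\dfrac J{1-G}\Big)\Big\},&G\le0,\\[3mm] \dfrac{1+J}n+\displaystyle\max_{1\le k\le n}\frac G{G+k-1}\Big(W_k-\frac{k+J}n\Big),&G>0.\end{cases}$$

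In the second line, $k=1$ gives $w_1$, so the two lines agree as $G\to0$. Every coefficient of $J$ is nonnegative, which proves (a).

The first line is nondecreasing in $G$. In the second, each factor $G/(G+k-1)$ is nondecreasing in $G$, and the largest bracket is $\delta-J/n$. If $J\ge n\delta$, all brackets are nonpositive, so every term is nonincreasing. If $J\le n\delta$, the maximum may be restricted to the nonnegative brackets, whose terms are nondecreasing. This proves (b).

For $n=2$ and $G>0$, the choice $k=2$ gives $\frac12(1+J/(1+G))$. This proves (c). ∎

## Appendix F. Quantization Proof

We prove Theorem 7. Let $Y$ be the Youden curve of $(P,Q)$. A test of the quantized evidence is also a test of $e$. So quantizing cannot raise $Y$ or enlarge $\mathcal V$.

(a) Take a maximizer $v$ and let $j=\min_mY(v_m)$. Threshold tests are totally ordered pointwise. We may therefore choose tests $\phi^-\le\phi^+$ that attain $Y$ at $q^-(j)$ and $q^+(j)$. Emit three outputs with probabilities $\phi^-(e)$, $\phi^+(e)-\phi^-(e)$, and $1-\phi^+(e)$. Both tests can be run on this output. The new Youden curve is thus at least $j$ at $q^\pm(j)$, and by concavity at least $j$ between them. So $v$ still satisfies (4).

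(b) The continuous function $2q-Y(q)$ is strictly increasing, vanishes at $0$, and is at least $1$ at $1$. Let $q_0$ be the point where it equals $1$. The threshold test at $q_0$ has both error rates equal to $1-q_0$, and it guarantees $(q_0,q_0)$. Its value is therefore at least $\max\{w_1,q_0\}$.

Take any two-output quantizer, labeled so that $\alpha\le\beta$. If $\alpha=\beta$, its value is $w_1$. If $0<\alpha<\beta$, Appendix D shows that its value is attained by $(1,0)$ or by a vector $(q,q)$. The latter lies in the original set $\mathcal V$, so $2q-Y(q)\le1$ and $q\le q_0$. If $0=\alpha<\beta$, force an alarm with a probability that tends to zero, and use the continuity of the value of a finite game. In each case the value is at most $\max\{w_1,q_0\}$.

(c) Let $P=(\frac12,\frac12,0)$, $Q=(0,\frac12,\frac12)$, and $w=(\frac34,\frac14)$. Then $Y(q)=\min\{q,\frac12\}$ and $q_0=\frac34=w_1$. By (b), every two-output quantizer has value $w_1$. But $(1,\frac12)\in\mathcal V$, so $V\ge\frac78$. ∎

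## Appendix G. Proof for General Decision Problems

We prove Theorem 8.

(a) Suppose that $n$ actions with affinely independent payoff vectors are optimal at a full-support belief $\mu$. The differences of these vectors span the orthogonal complement of $\mu$. Take $\mu$ as the prior, let $\sigma^S$ be an equilibrium strategy, and suppose that $U(\mu)=U_0(\mu)$.

Each of the $n$ actions, played constantly, is then a best response. So for every $(m,e)$, the vector $\big(\mu(\theta)\sigma^S(m\,|\,\theta)\lambda(e\,|\,\theta,m)\big)_\theta$ has the same inner product with all $n$ payoff vectors. It is therefore a multiple of $\mu$. In other words, $\sigma^S(m\,|\,\theta)\lambda(e\,|\,\theta,m)$ does not depend on $\theta$. Summing over $e$ shows that $\sigma^S(m\,|\,\theta)$ does not depend on $\theta$ either. Any message that is sent then has $P_m=Q_m$, a contradiction. Hence $U(\mu)>U_0(\mu)$.

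Conversely, suppose that no such belief exists. The set

$$K=\operatorname{conv}\{u^R(\cdot,a):a\in A\}-\mathbb R^n_+$$

is a full-dimensional polyhedron. It is the intersection of its facet half-spaces $\mu\cdot z\le U_0(\mu)$, where each $\mu$ is a probability vector. If such a $\mu$ had full support, its facet would be the convex hull of the payoff vectors optimal at $\mu$, and $n$ of them would be affinely independent. So every facet normal $\mu$ has a zero coordinate $m$.

Fix $\sigma^R$. Let $v_\theta$ be the expected utility of $R$ against type $\theta$, minimized over her messages. For a facet normal with $\mu(m)=0$, let $\pi$ be the distribution of his action after message $m$ when $e\sim Q_m$. Then $v_\theta\le\sum_a\pi(a)u^R(\theta,a)$ for all $\theta\ne m$, and so $\mu\cdot v\le U_0(\mu)$. Thus $v\in K$, and $p\cdot v\le U_0(p)$ for every $p$. Maximizing over $\sigma^R$ gives $U(p)=U_0(p)$.

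(b) Fix $\sigma^R$, and put $y_{\theta m}(e)=p(\theta)\sum_a\sigma^R(a\,|\,m,e)u^R(\theta,a)$. These numbers are nonnegative, and $\sum_\theta y_{\theta m}(e)\le U_0(p)$.

If $S$ pools on a message $m$ whose total variation distance is $J^*$, then $R$ obtains

$$\mathbb E_{Q_m}\sum_\theta y_{\theta m}+\big(\mathbb E_{P_m}y_{mm}-\mathbb E_{Q_m}y_{mm}\big)\le(1+J^*)\,U_0(p).$$

If every type chooses uniformly among her $n-1$ lies, then $R$ obtains

$$\frac1{n-1}\sum_m\mathbb E_{Q_m}\sum_{\theta\ne m}y_{\theta m}\le\frac n{n-1}\,U_0(p).$$

Together these prove the bound.

For sharpness, take $u^R(\theta,a)=\mathbf 1\{a=\theta\}$, the uniform prior, $P_m=(J^*,1-J^*,0)$, and $Q_m=(0,1-J^*,J^*)$. Then $Y_m(q)=\min\{q,J^*\}$. Let $j=\min\{J^*,1/(n-1)\}$. Since $(1+j)/n\ge j$, the vector with all entries $(1+j)/n$ lies in $\mathcal V$. So $U\ge(1+j)/n=(1+j)U_0$. ∎
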